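# Limits on the Inter-Event Times of Node-based and Edge-based Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the minimum inter-event time (MIET) of a distributed observer can be at a prescribed accuracy, and how the answer differs between node-based and edge-based triggering. The bounds cover all deterministic observers and triggering rules, with a common clock and messages of unrestricted size. They are worst-case over plants made of decoupled linear subsystems of any dimension, one measured by each agent, with a given growth rate and componentwise bounded disturbances. For this class, an accuracy requirement is proven equivalent to a bound $\Delta$ on the age of information. Without delay, on a connected undirected graph of strength $S$, the largest node-based MIET lies in $[\Delta/3,\Delta]$ and the largest edge-based MIET lies in $[\lfloor S\rfloor\Delta,S\Delta]$. For every integer $S$, both extreme ratios $S$ and $3S$ occur. On a path of diameter $D$ with link delay $\delta>0$, an MIET $\tau>2\delta$ raises the least achievable age by exactly $\tau$ in the edge-based case, and by $2\sqrt{(\tau-2\delta)\delta D}$, to within $5\tau$, in the node-based case. With positive delay, the largest ratio of the two MIETs over all accuracies is $\sqrt{D/2}+O(1)$ on paths and $\Theta(\sqrt D)$ on all trees.

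**Keywords:** Distributed observers, event-triggered communication, minimum inter-event times, fundamental limits.

## 1 Introduction

In distributed state estimation, several agents each see part of a plant and exchange messages so that all of them can reconstruct its state. Distributed observers such as [2] achieve this by communicating continuously. Event-triggering mechanisms send messages only at selected instants, and they can be implemented only if these instants are separated by a positive minimum inter-event time (MIET).

There are two common ways to attach events to a network. A node-based mechanism has one event sequence per agent. An asynchronous edge-based mechanism has one for each direction of each edge. Liu, Li and Li [1] design dynamic mechanisms of both kinds for the observer of [2]. They prove exponential convergence and give explicit positive MIETs. They also present the independent triggering of $(i,j)$ and $(j,i)$ as a practical advantage.

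Convergence alone does not limit the MIET, since the hybrid observer of [3] can be tuned for any communication period. A limit appears once accuracy under disturbances is prescribed. Some limits valid for every triggering rule are known for single loops. Under technical assumptions, [4] shows that event-triggered control cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control. In [5], an infinite-dimensional plant is given for which no rule provides both boundedness and a uniform dwell time. *These works leave open how far the MIETs of [1] can be raised on a network at a given accuracy.*

Network timing has been studied for schedules fixed in advance. Examples are gossiping [6, 7], the age of all-to-all updates in slotted networks [8], and periodic timetables on trees with one label per edge [9] or per direction [10]. Bounds for fixed schedules do not apply directly to event-triggered observers, whose schedules react to the disturbance and whose silence carries information. *To our knowledge, no separation between node-based and edge-based triggering has been proven that holds for all observers.*

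This paper answers both questions for deterministic observers, in the worst case over a class of decoupled plants with bounded disturbances. The contributions are as follows.

1) An accuracy is shown to be achievable exactly when some fixed schedule keeps all information younger than a corresponding age $\Delta$ (Theorem 1). Unlike [4, 5], this applies to networks.

2) In the delay-free network model of [1], the best node-based MIET lies between $\Delta/3$ and $\Delta$, and both constants are attained. The best edge-based MIET is governed by the strength $S$ of the graph, and equals $S\Delta$ when $S$ is an integer (Theorem 2). For the plant $A=aI$ with unit edge weights, the MIETs certified in [1] are $O(1/N)$ on every graph with $N$ agents.

3) On trees the edge-based advantage is at most three without delay. With any positive link delay, its largest value has order $\sqrt D$, where $D$ is the diameter, and the leading constant is determined for paths (Theorem 3 and Corollary 1). Unlike [9, 10], no periodicity is assumed.

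Section 2 formulates the problem, and Section 3 reduces it to scheduling. Sections 4 and 5 treat networks without and with delay. Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. A set of reals is $\tau$-separated if its distinct elements differ by at least $\tau$. We put $\operatorname{sgn}0=0$. For a fixed $a\ge0$, let
$$g(\Delta)=\int_0^\Delta e^{at}\,dt .$$

### 2.2 Graph Theory

The agents are the $N\ge2$ vertices of a connected undirected graph $\mathcal G$ of diameter $D$. Each edge $\{i,j\}$ consists of two *links*, $(i,j)$ and $(j,i)$. For a partition $\Pi$ of the vertices into $|\Pi|\ge2$ parts, let $e(\Pi)$ count the edges between different parts. The *strength* of $\mathcal G$ is
$$S=\min_\Pi\frac{e(\Pi)}{|\Pi|-1}.$$

**Lemma 1** (Nash-Williams [11], Tutte [12]). *The graph $\mathcal G$ has $k$ edge-disjoint spanning trees if and only if $S\ge k$.*

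If the edge set is a disjoint union of $k$ spanning trees, the partition into singletons shows that $S=k$. Thus trees have strength $1$. The complete graph $K_{2k}$ splits into $k$ Hamiltonian paths and has strength $k$.

### 2.3 Problem Formulation

Let $\Sigma_a$ be the class of plants
$$\dot x_i=A_ix_i+w_i,\qquad y_i=x_i,\qquad i=1,\dots,N,\tag{1}$$
whose subsystems have any finite dimensions and satisfy $\|e^{A_it}\|\le e^{at}$ for $t\ge0$. The disturbances are piecewise continuous with $\|w_i(t)\|\le1$. Agent $i$ measures $y_i$ and maintains an estimate $\hat x_i$ of the whole state $x=(x_1,\dots,x_N)$.

Every link has delay $\delta\ge0$. When $\delta=0$, one event may cause another at the same instant. We therefore give events *stamps* $\theta=(t,\ell)\in[0,\infty)\times\mathbb N$, ordered lexicographically, where $t$ is the time and $\ell$ orders simultaneous events. Write
$$\theta\prec\theta'\quad\text{if}\quad\theta<\theta'\ \text{ and }\ t+\delta\le t'.$$
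An *event* is a link together with a stamp. The *view* of agent $j$ at $\theta'$ consists of $y_j$ on $[0,t']$ and all its incoming events with stamps $\theta\prec\theta'$, including their contents.

An *observer* is any deterministic rule by which each agent decides, from the current stamp and its view, on which outgoing links to send and what to send. The estimate $\hat x_j(t)$ may be any function of $t$, of $y_j$ on $[0,t]$, and of the messages sent to $j$ by time $t-\delta$. The rule may depend on the plant and the graph. This covers time-triggered, self-triggered and dynamic event-triggered designs.

The links are divided into groups:

- in the *node-based* case, the links leaving one agent form a group;
- in the *edge-based* case, each link is its own group.

An observer *has MIET $\tau$* if, in every run, distinct stamps used within a group have times at least $\tau$ apart.

For $\tau,\Delta>0$, the pair $(\tau,\Delta)$ is *achievable* if every plant in $\Sigma_a$ admits an observer with MIET $\tau$ such that
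$$\limsup_{t\to\infty}\ \max_j\|\hat x_j(t)-x(t)\|\le g(\Delta)\tag{2}$$
for all initial states and disturbances. Every positive error bound equals $g(\Delta)$ for exactly one $\Delta$. Our aim is to determine the suprema $\tau_{\rm n}(\Delta)$ and $\tau_{\rm e}(\Delta)$ of the achievable $\tau$ in the node-based and edge-based cases.

### 2.4 Schedules

A *$\tau$-schedule* is a fixed set of events that obeys the MIET constraint. A *journey* from $i$ to $j$ is a sequence of events on the successive links of a walk from $i$ to $j$, with stamps $\theta_1\prec\dots\prec\theta_m$. An interval *contains* the journey if it contains $[t_1,t_m+\delta]$. Loops can be deleted, so the walk may be taken to be a simple path.

A schedule is *$\Delta$-fresh* if every closed interval of length $\Delta$ in $[0,\infty)$ contains a journey from $i$ to $j$ for all $i\ne j$. In the constructions below, events at negative times are discarded.

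## 3 Reduction to Fixed Schedules

### 3.1 Observer Design

Given a $\Delta$-fresh schedule, we forward time-stamped samples, in the spirit of the freshness indices of [13]. Each agent stores, for every $i$, the newest sample $(t_i,x_i(t_i))$ known to it, and sends this table at each scheduled event. It estimates $x_i(t)$ by $e^{A_i(t-t_i)}x_i(t_i)$. For $t\ge\Delta$, freshness gives $t-t_i\le\Delta$, so the error is at most $g(\Delta)$.

**Remark 1.** The same schedules give exponential convergence for every jointly detectable, disturbance-free plant considered in [1]. Let the columns of $V_i$ be an orthonormal basis of the orthogonal complement of agent $i$'s undetectable subspace, so that $V_i^{\rm T}A=A_{i\rm d}V_i^{\rm T}$. Agent $i$ forwards a Luenberger estimate $\xi_i$ of $V_i^{\rm T}x$, and each agent outputs
$$\Big(\sum_iV_iV_i^{\rm T}\Big)^{-1}\sum_iV_ie^{A_{i\rm d}(t-t_i)}\xi_i(t_i).$$
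The inverse exists by joint detectability. The error is a bounded linear combination of local errors that are at most $\Delta$ old. Optimality is claimed only for $\Sigma_a$. ∎

### 3.2 Accuracy Analysis

**Theorem 1.** *For any $a\ge0$, any $\delta\ge0$ and any division of the links into groups, $(\tau,\Delta)$ is achievable if and only if a $\Delta$-fresh $\tau$-schedule exists.*

*Proof.* Sufficiency was shown in Section 3.1. Suppose that no $\Delta$-fresh $\tau$-schedule exists. We label each event by its link and its rank on that link.

*Step 1: a finite horizon.* We claim that there is an integer $T$ with the following property: for every $\tau$-schedule, some closed interval of length $\Delta+1/T$ in $[0,T]$ contains no journey for some pair of agents.

Otherwise, take a counterexample for each $T$. Along a diagonal subsequence, the time of each label converges in $[0,\infty]$, where missing labels have time $\infty$. We may also assume that the order of the stamps of each pair of labels with finite limits is eventually constant. Keep these labels, and order simultaneous ones according to the eventual order. The result is a $\tau$-schedule.

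Fix $t$, $i$ and $j$. Only finitely many label sequences can form a simple journey in $[t,t+\Delta+1]$. One of them is therefore a journey from $i$ to $j$ in $[t,t+\Delta+1/T]$ for infinitely many $T$ in the subsequence. Its limit is a journey in $[t,t+\Delta]$. The limit schedule is thus $\Delta$-fresh, a contradiction.

Put $\Delta'=\Delta+1/(2T)$. Choose a finite family $\mathcal J$ of closed intervals of length $\Delta'$ in $(0,T]$ such that every interval of length $\Delta+1/T$ in $[0,T]$ contains one of them. Every schedule then has a *defect* $(i,j,J)$, meaning that $J\in\mathcal J$ contains no journey from $i$ to $j$. After translating $\mathcal J$, the same holds on every block $(kT,(k+1)T]$.

*Step 2: two runs of the same type.* The *type* of a run on a block records three things:

- the number of events on each link in the block;
- the relation $\prec$ among these labelled events;
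- one defect.

The number of types is at most a constant $C$ that depends on neither the plant nor the observer. Choose $q$ with $2^q>C$. Take $A_i=aI_p$ with $p=q|\mathcal J|$, and assign $q$ coordinates of each subsystem to each $J\in\mathcal J$.

Fix any observer with MIET $\tau$, the initial state, and the disturbance before the block. Within the block, let each disturbance coordinate equal $+1$ or $-1$ throughout its assigned interval and vanish elsewhere. Let $\Omega$ be the set of these sign patterns.

Some type is shared by more than $|\Omega|/2^q$ patterns. Let $(i,j,J)$ be its defect. There are only $|\Omega|/2^q$ ways to choose the signs other than the $q$ signs assigned to $(i,J)$. Hence two distinct patterns of this type differ only in those signs.

The two corresponding runs agree until $J$ begins, and every agent other than $i$ has the same measurements in both. At the right endpoint $t^*$ of $J$, their states differ by $2g(\Delta')$ in norm.

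*Step 3: agent $j$ cannot distinguish the runs.* We trace a causal chain backwards, as is usual in distributed computing [14]. Because silence carries information, the chain may mix events from both runs. The common type will remove this difficulty.

Up to the end of the block, the runs have the same labels. Call a label $e$ *discordant* if its stamp or its content differs between the runs, and let $\hat\theta(e)$ be the smaller of its two stamps. No discordant label occurs before $J$ begins.

If $e$ is the first discordant label on a link, its sender acts differently in the two runs at $\hat\theta(e)$. The sender's views at that stamp must therefore differ. Unless the sender is $i$, one of its incoming links has a first discordant label $e'$ with $\hat\theta(e')\prec\hat\theta(e)$.

Suppose that the messages sent to $j$ by time $t^*-\delta$ differ. Repeating the preceding argument, which must stop because the stamps decrease, gives discordant labels $e_1,\dots,e_m$ along a walk from $i$ to $j$ with
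$$\hat\theta(e_1)\prec\dots\prec\hat\theta(e_m).$$
The time of $\hat\theta(e_m)$ is at most $t^*-\delta$.

In a run where $e_h$ has stamp $\hat\theta(e_h)$, we have $e_h\prec e_{h+1}$. Since the types agree, this relation holds in both runs. In a run where $e_m$ has stamp $\hat\theta(e_m)$, the labels therefore form a journey from $i$ to $j$ contained in $J$. This contradicts the defect.

Thus $\hat x_j(t^*)$ is the same in both runs, and in one of them the error is at least $g(\Delta')$. Keep that run and repeat the construction on the next block. The resulting disturbance violates (2). □

**Remark 2.** The dimension $p$ in the proof is large, but scalar subsystems already give the same exponent. Take $p=1$ and choose $0<h\le\Delta'-\Delta$ so that the initial segments of length $h$ of the intervals in $\mathcal J$ are disjoint. On each segment let $w_i$ take one of $2^q$ equally spaced values from $-1$ to $1$, and let it vanish elsewhere. Steps 2 and 3 then force an ultimate error of at least $2^{-q}he^{a\Delta}$, with $q$ and $h$ independent of $a$. ∎

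## 4 Networks without Delay

In this section $\delta=0$, as in [1].

### 4.1 Schedule Design

We use the standard gossip scheme on a rooted spanning tree [6]. In an *inward sweep*, the agents transmit to their parents in order of decreasing depth. In an *outward sweep*, they transmit to their children in order of increasing depth. An inward sweep followed by an outward sweep provides a journey between any two agents.

In the node-based case, perform inward sweeps at the even multiples of $\tau$ and outward sweeps at the odd multiples. This $\tau$-schedule is $3\tau$-fresh.

In the edge-based case, take $k=\lfloor S\rfloor$ edge-disjoint spanning trees from Lemma 1. At time $m\Delta$, perform both sweeps on tree number $m\bmod k$. Each link is used at most once every $k\Delta$ time units, and the schedule is $\Delta$-fresh.

### 4.2 Inter-Event Time Analysis

Let $\mathcal G_1$ be the tree formed by three paths of $121$ edges that share one endpoint. We call the paths *legs* and their free ends *tips*. Let $\mathcal G_k$ be obtained by replacing each edge of $\mathcal G_1$ with a copy of $K_{2k}$ on its two endpoints and $2k-2$ new vertices. The edges of $\mathcal G_k$ split into $k$ spanning trees, so its strength is $k$.

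**Theorem 2.** *Let $\delta=0$. For the class $\Sigma_a$, every connected graph and every $\Delta>0$,*
$$\lfloor S\rfloor\Delta\le\tau_{\rm e}(\Delta)\le S\Delta,\qquad \Delta/3\le\tau_{\rm n}(\Delta)\le\Delta .$$
*Moreover, $\tau_{\rm n}(\Delta)=\Delta$ on complete graphs, and $\tau_{\rm n}(\Delta)=\Delta/3$ on every $\mathcal G_k$. Hence, among graphs of integer strength $k$, the ratio $\tau_{\rm e}/\tau_{\rm n}$ has minimum $k$ and maximum $3k$.*

*Proof.* The lower bounds follow from Section 4.1. By Theorem 1, it suffices to prove the upper bounds for a $\Delta$-fresh $\tau$-schedule.

*Edge-based bound.* We apply the one-way gossip count of [7] to a partition $\Pi$ with $m$ parts. Fix a closed interval of length $\Delta$, and list its events between different parts in stamp order, breaking ties arbitrarily. Give each part a token, and let each event copy all tokens of the sending part to the receiving part. By freshness, every part ends with all tokens.

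Consider the first moment at which some part holds all tokens. Each of the other $m-1$ parts has already sent at least once, and each must still receive at least once. The interval therefore has at least $2(m-1)$ such events.

For $\varepsilon>0$, the interval $[0,K(\Delta+\varepsilon)]$ contains $K$ disjoint closed intervals of length $\Delta$. There are $2e(\Pi)$ links between parts, so
$$2K(m-1)\le2e(\Pi)\big(1+K(\Delta+\varepsilon)/\tau\big).$$
Letting $K\to\infty$ and $\varepsilon\to0$, and minimizing over $\Pi$, gives $\tau\le S\Delta$.

*Node-based bound.* Every agent must transmit in every closed interval of length $\Delta$, so $\tau\le\Delta$. On a complete graph, broadcasting at the multiples of $\Delta$ attains this.

*The graphs $\mathcal G_k$.* Scale time so that $\tau=1$, and suppose that $\Delta<3$. Consider an ordered pair of tips and one of the at most ten transmission times of its first tip in $(0,10)$. Among the simple journeys for this pair that start at this time and last less than $3$, select one that arrives earliest, if any exists. Every open interval of length $3$ in $(0,10)$ then contains a selected journey for every pair of tips.

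Let $v_0,\dots,v_{121}$ be the vertices of $\mathcal G_1$ on one leg, starting at the centre. At most $40$ selected journeys traverse this leg, and their total duration is less than $120$. Each visits all the $v_h$ in order, either inward or outward.

Suppose that an inward and an outward selected journey use the same stamp at $v_h$, where $1\le h\le120$. Then $v_{h-1}$ transmits after this stamp in the first journey and before it in the second. The two journeys together therefore spend at least one time unit between $v_{h-1}$ and $v_h$. This cannot happen for all $120$ values of $h$.

Each leg thus has a vertex, called its *gate*, at which inward and outward selected journeys never share a stamp. Call their transmission times there *in-times* and *out-times*. We have the following property.

(∗) For gates $i\ne j$, every open interval of length $3$ in $(0,10)$ contains an in-time of $i$ and an out-time of $j$ that is not earlier.

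Let $t\in[3,9]$ be an in-time of gate $i$. If $i$ had another in-time $t'\in(t-2,t)$, it would have no further transmission in $(t'-1,t+1)$. This interval has length at least $3$ and would contain no out-time of $i$, contrary to (∗). So $t$ is the only in-time of $i$ in $(t-2,t+1)$.

By (∗), every other gate has an out-time in $[t,t+1)$, and hence has no in-time there. It follows that the in-times in $[3,9]$ of all three gates are pairwise at least $1$ apart.

Finally, take an in-time $t\in(3,6)$. By (∗), each gate has an in-time in $(t,t+3)$. This gives four in-times in $[t,t+3)$ that are pairwise at least $1$ apart, which is impossible. Hence $\Delta\ge3\tau$. □

**Remark 3.** To compare with [1], take $A_i=aI_p$ and unit edge weights, and let $N_i$ be the degree of agent $i$. The eigenvalue $\lambda$ in the gain conditions of [1] is then the least eigenvalue among the Laplacians with one vertex's row and column deleted. The all-ones vector gives $\lambda\le N_i/(N-1)$ for every $i$. Both coupling gains in [1] satisfy $c\ge2(1+a)/\lambda$. The MIETs certified in the proofs of [1, Theorems 2 and 4] are therefore, for every tuning, at most
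$$\int_0^\infty\frac{ds}{N_ic^2+4N_is^2}=\int_0^\infty\frac{ds}{N_i^2c^2+4s^2}=\frac{\pi}{4cN_i}\le\frac{\pi}{8(1+a)(N-1)}.\tag{3}$$
At fixed $a$ and fixed accuracy, the optimal node-based and edge-based MIETs exceed these levels by factors $\Omega(N)$ and $\Omega(SN)$. The optimal schedules do use spanning trees and a common clock, which [1] does not need. ∎

**Remark 4.** Strength is also known to govern broadcast throughput in undirected networks [15]. Here messages have unlimited size, and strength enters through the number of events. Note that the edge-based MIET is a constraint per link, so an agent may use its different links in quick succession. ∎

## 5 Trees with Delay

In this section $\mathcal G$ is a tree with $D\ge2$, and $\delta>0$. Write
$$\Delta=D\delta+E,\qquad\sigma=\max\{\tau-2\delta,0\}.$$
Thus $E$ is the age in excess of the propagation time. The arithmetic–geometric mean inequality gives
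$$2\sqrt{2\sigma\delta}\le\tau,\quad\text{with equality when }\tau=4\delta.\tag{4}$$

### 5.1 Schedule Design

*Edge-based schedule.* Let $h(v)\le D/2$ be the distance from $v$ to the midpoint of a longest path. The link from $v$ towards or across this midpoint fires at the times $k\tau-h(v)\delta$, $k\in\mathbb Z$. The other links leaving $v$ fire at $k\tau+h(v)\delta$. Each interval $[k\tau-D\delta/2,\,k\tau+D\delta/2]$ contains journeys for all pairs. The schedule is therefore $(D\delta+\tau)$-fresh.

For the node-based schedules, root the tree so that all depths are at most $R=\lceil D/2\rceil$. Agents broadcast to all neighbours.

*Node-based schedule for $\sigma=0$.* Let $P=2\delta/\lfloor2\delta/\tau\rfloor$, so that $\tau\le P<2\tau$. An agent of depth $h$ transmits at the times $h\delta+kP$. Since $2\delta$ is a multiple of $P$, every message can be forwarded on arrival. Thus $E=2\tau$ suffices.

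When $\sigma>0$, define for an integer $m\ge1$ and $h\in\mathbb Z$
$$P=2m\delta+2\sigma,\qquad F(h)=2h\delta+\sigma\big(\lfloor h/m\rfloor+\lceil h/m\rceil\big).$$
Then $P\ge\tau$, and for integers $d\ge0$,
$$2d\delta\le F(h+d)-F(h)\le2d\delta+2\sigma\lceil d/m\rceil.\tag{5}$$
Also, $F(qm)=qP$, and $F(qm+r)=qP+2r\delta+\sigma$ for $1\le r<m$. Hence
$$F(h)\in P\mathbb Z\quad\text{or}\quad\operatorname{dist}(F(h),P\mathbb Z)\ge\tau.\tag{6}$$

*Node-based schedule on a tree.* Take $m=\lceil\sqrt{\sigma R/\delta}\,\rceil$. An agent of depth $h$ transmits at the times $kP\pm F(h)/2$, which are $\tau$-separated by (6). By (5), the minus signs give an inward sweep and the plus signs give an outward sweep. The schedule is therefore $(P+F(R))$-fresh. Using (4), (5) and $2R\le D+1$,
$$P+F(R)\le2R\delta+4\sqrt{\sigma\delta R}+2\delta+4\sigma\le D\delta+2\sqrt{2\sigma\delta D}+5\tau .$$

*Node-based schedule on a path.* Here it is better to treat the two directions differently. One gets rare journeys that never wait, and the other gets frequent journeys that do all the waiting.

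Number the agents $0,\dots,D$. Put $b=\lceil\tau/(2\delta)\rceil$ and $m=\lceil\sqrt{\sigma D/\delta}\,\rceil+b$. Agent $v$ transmits at the times
$$kP-v\delta\qquad\text{and}\qquad F(v+kb)-v\delta,\qquad k\in\mathbb Z.$$
These are $\tau$-separated by (5) and (6).

The first family gives a journey from $D$ to $0$ of duration $D\delta$ in every period $P$. Since $2b\delta\le\tau+2\delta$, we have $P\le2\sqrt{\sigma\delta D}+3\tau$.

The second family gives, for each $k$, a journey from $0$ to $D$ that departs at $F(kb)$ and arrives by $F(D+kb)-D\delta$. By (5), the time from one departure to the arrival of the next journey is at most
$$D\delta+2b\delta+2\sigma\lceil(D+b)/m\rceil\le D\delta+2\sqrt{\sigma\delta D}+5\tau .$$
Parts of these journeys serve all other pairs. Thus $E=2\sqrt{\sigma\delta D}+5\tau$ suffices.

### 5.2 Inter-Event Time Analysis

Opposite journeys must wait when they meet, much as trains do on a single-track line [16]. Rare journeys leave information old, while frequent ones meet often. The next lemma quantifies this for arbitrary schedules, in which the traffic may vary over time and one wait may serve several meetings.

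Let $\mathcal T_1,\dots,\mathcal T_n\subset[0,\infty)$ be $\tau$-separated, with $n\ge2$. A *forward track* is a choice of $r(v)\in\mathcal T_v$ with $r(v+1)\ge r(v)+\delta$. A *backward track* is a choice of $l(v)\in\mathcal T_v$ with $l(v)\ge l(v+1)+\delta$. The *span* of a track is the interval from its first time to its last.

**Lemma 2.** *Let $\tau>2\delta>0$ and $L=(n-1)\delta$. If every closed interval of length $L+E$ in $[0,\infty)$ contains a forward and a backward track, then $E\ge2\sqrt{\sigma L}-4\tau$.*

*Proof.* Put $\Gamma=E+2\tau$. Steps 1 and 2 are written for forward tracks. They apply equally to backward tracks $l_m$, whose associated quantities carry primes.

*Step 1: minimal tracks.* Choose one track for each inclusion-minimal span. List them as $r_1,r_2,\dots$, with spans $[\alpha_k,\beta_k]$ whose endpoints both increase strictly.

We have $r_k(v)<r_{k+1}(v)$ for every $v$. Otherwise, following $r_{k+1}$ up to $v$ and $r_k$ afterwards would give a track with the smaller span $[\alpha_{k+1},\beta_k]$. Applying the hypothesis to intervals that start just after $\alpha_k$ gives
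$$\beta_{k+1}\le\alpha_k+L+E.\tag{7}$$
Let $W_k=\beta_k-\alpha_k-L\ge0$ be the total wait of $r_k$, and put $u_k=(\beta_{k+1}-\beta_k)/\Gamma$. By (7),
$$W_k\le\Gamma(1-u_k),\qquad u_k\le1.\tag{8}$$

Call $r_k$ and $r_{k+1}$ *tied* if $r_{k+1}(v)-r_k(v)<2\tau$ for some $v$. In that case
$$\alpha_{k+1}+L\le r_{k+1}(v)+(n-v)\delta<\beta_k+2\tau.$$
Together with (7), this gives $\beta_{k+2}-\beta_k\le\Gamma$. Hence
$$u_k+u_{k+1}\le1\quad\text{for tied tracks.}\tag{9}$$

*Step 2: weights.* Fix a large $T$ and keep the tracks with $\beta_k\le T$. Divide them into *clusters*, the maximal runs of consecutively tied tracks. Call a cluster *exceptional* if its size is odd and $u_k>1/2$ at each of its odd positions. In an exceptional cluster, put $\nu_k=1$ at odd positions and $\nu_k=0$ at even positions. In every other cluster, put $\nu_k=1/2$.

For each $v$, an open interval of length $2\tau$ contains at most two of the times $r_k(v)$. If it contains two, they belong to tied tracks. Therefore
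$$\sum_{k:\,|r_k(v)-t|<\tau}\nu_k\le1\qquad\text{for all }v,t.\tag{10}$$

Cut each cluster into *cells*: consecutive pairs and, if its size is odd, one singleton at an odd position. In a non-exceptional cluster, choose a singleton with $u_k\le1/2$. Write $u(B)$ and $\nu(B)$ for sums over a cell $B$. Then
$$u(B)\le\nu(B)\le1,\qquad\sum_{k\in B}\nu_ku_k\ge\tfrac12u(B).\tag{11}$$
Indeed, a pair has $\nu(B)=1\ge u(B)$ by (9). In an exceptional pair, the member of weight one has $u_k>1/2\ge u(B)/2$. The remaining cases are immediate.

For $k\in B$, define
$$\mu_k=\nu_k\,u(B)/\nu(B)\le\nu_k,\qquad z_k=\nu_k-\mu_k/2 .$$
Since $\sum_k\mu_k=\sum_ku_k$, inequalities (8) and (11) give
$$\sum_k\nu_kW_k\le\Gamma\sum_kz_k.\tag{12}$$

Associate with a cell having first index $k$ and last index $k'$ the interval $[\beta_k,\beta_{k'+1})$. Its length is $\Gamma$ times the $\mu$-weight of the cell, and is at most $\Gamma$. These intervals are disjoint and cover $[\beta_1,T]$. Thus every open interval $J\subset[\beta_1,T]$ of length $2L$ satisfies
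$$\sum_{k:\,\beta_k\in J}\mu_k\ge2L/\Gamma-2.\tag{13}$$

*Step 3: the number of meetings.* Define
$$X=\sum_{k,m:\,|\beta_k-\beta'_m|<L}\nu_k\nu'_m,\qquad Z=\sum_kz_k+\sum_mz'_m .$$
Since $(\nu_k-\mu_k)(\nu'_m-\mu'_m)\ge0$, we have
$$\nu_k\nu'_m\ge z_k\mu'_m+\mu_kz'_m .$$
Apply (13) to the sum over $m$ of the first term, and to the sum over $k$ of the second. The arrival times in each direction are $\tau$-separated, so only boundedly many tracks are too close to $0$ or $T$ for (13) to apply. Hence, as $T\to\infty$,
$$X\ge(2L/\Gamma-2)Z-O(1).\tag{14}$$

*Step 4: the cost of meetings.* Let $\chi$ be the indicator function of $\{y:\delta<|y|<\tau-\delta\}$, and let $\phi(y)=\int_0^y\chi$. For a forward track $r$ and a backward track $l$, put $d_v=r(v)-l(v)$. Either $d_v=0$ or $|d_v|\ge\tau$, so $\phi(d_v\pm\delta)=\sigma\operatorname{sgn}d_v$. Adding and subtracting $\phi(r(v+1)-l(v))$ gives
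$$\begin{aligned}\sigma(\operatorname{sgn}d_{v+1}-\operatorname{sgn}d_v)&=\phi(d_{v+1}-\delta)-\phi(d_v+\delta)\\&=\int_{r(v)+\delta}^{r(v+1)}\chi(t-l(v))\,dt+\int_{l(v+1)+\delta}^{l(v)}\chi(r(v+1)-t)\,dt.\end{aligned}\tag{15}$$
Both integrals are nonnegative.

If $|\beta_k-\beta'_m|<L$, the pair $(r_k,l_m)$ has $d_1\le\beta_k-L-\beta'_m<0$ and $d_n\ge\beta_k-\beta'_m+L>0$. For such a pair, the left side of (15) sums over $v$ to $2\sigma$.

Multiply (15) by $\nu_k\nu'_m$ and sum over $v$, $k$ and $m$. By (10) and its backward version,
$$\sum_m\nu'_m\chi(t-l_m(v))\le1,\qquad\sum_k\nu_k\chi(r_k(v+1)-t)\le1.$$
The integration intervals of each track have total length equal to its wait. With (12), this yields
$$2\sigma X\le\sum_k\nu_kW_k+\sum_m\nu'_mW'_m\le\Gamma Z.\tag{16}$$

Finally, $Z\ge\frac12\sum_ku_k\to\infty$ as $T\to\infty$. Thus (14) and (16) imply $2\sigma(2L/\Gamma-2)\le\Gamma$. It follows that
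$$4\sigma L\le\Gamma^2+4\sigma\Gamma\le(\Gamma+2\sigma)^2\le(E+4\tau)^2. \qquad\square$$

**Theorem 3.** *Consider the class $\Sigma_a$ on a tree of diameter $D\ge2$ with link delay $\delta>0$, and let $\Delta=D\delta+E$.*

*(i) In the edge-based case, $(\tau,\Delta)$ is achievable if and only if $E\ge\tau$.*

*(ii) In the node-based case, it is achievable only if $E\ge2\sqrt{\sigma\delta D}-5\tau$.*

*(iii) In the node-based case, it is achievable if $E\ge2\sqrt{2\sigma\delta D}+5\tau$. On a path, $E\ge2\sqrt{\sigma\delta D}+5\tau$ suffices.*

*Proof.* Section 5.1 proves all the sufficiency statements. For necessity, Theorem 1 provides a $\Delta$-fresh $\tau$-schedule. Fix a longest path.

For (i), an end of this path has a single outgoing link. A journey to the other end that starts after an event on this link departs at least $\tau$ after that event and lasts at least $D\delta$. Considering intervals that start just after the event gives $E\ge\tau$. This also holds for node-based schedules.

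For (ii), the claim is therefore trivial if $\sigma=0$, and by (4) also if $D=2$. Otherwise, take the transmission times of the $n=D-1$ interior agents of the path, so that $L=(D-2)\delta$. An end-to-end journey contained in $[t,t+\Delta]$ gives a track contained in $[t+\delta,t+\Delta-\delta]$, an interval of length $L+E$. After shifting time by $\delta$, Lemma 2 and (4) give
$$E\ge2\sqrt{\sigma\delta(D-2)}-4\tau\ge2\sqrt{\sigma\delta D}-5\tau. \qquad\square$$

**Corollary 1.** *Under the conditions of Theorem 3,*
$$\sqrt{D/2}-5\ \le\ \sup_{\Delta>D\delta}\frac{\tau_{\rm e}(\Delta)}{\tau_{\rm n}(\Delta)}\ \le\ \sqrt D+5 .$$
*On a path, the upper bound improves to $\sqrt{D/2}+5$.*

*Proof.* By (i), $\tau_{\rm e}=E$. By (iii) and (4), the node-based MIET $E/(\sqrt D+5)$ is achievable, and on a path so is $E/(\sqrt{D/2}+5)$. This proves the upper bounds.

The lower bound is trivial unless $\sqrt{D/2}>5$. In that case, (ii) and the equality case of (4) show that $\tau=4\delta$ is not achievable when $E<4\delta(\sqrt{D/2}-5)$. For such $E$, the ratio is at least $E/(4\delta)$. Let $E$ increase to this threshold. □

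**Remark 5.** Remark 4 of [1] contrasts its asynchronous edges with an earlier design in which $(i,j)$ and $(j,i)$ fire together. In such a design the two links form one group. Lemma 2 then applies with the $D$ edges of a longest path in place of its interior agents, and $L=(D-1)\delta$. Theorem 3(ii) therefore holds for synchronous edges too. On trees with delay, the advantage of order $\sqrt D$ thus depends on triggering the two directions of an edge independently. ∎

## 6 Numerical Examples

The following values are evaluations of the formulas above.

*Example 1 (No delay).* Let $a=1$ and require an ultimate error of at most $e-1$, so that $\Delta=1$. Theorem 2 gives both optimal MIETs exactly for the graphs in Table 1.

**Table 1.** Optimal MIETs and the bound (3) on the levels certified in [1].

| Graph | $N$ | $S$ | $\tau_{\rm n}$ | $\tau_{\rm e}$ | Bound (3) |
|---|---|---|---|---|---|
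| $K_{10}$ | 10 | 5 | 1 | 5 | $<0.022$ |
| $K_{100}$ | 100 | 50 | 1 | 50 | $<0.002$ |
| $\mathcal G_1$ | 364 | 1 | 1/3 | 1 | $<0.0006$ |

*Example 2 (Path with delay).* Let $D=800$, $\delta=1$ ms and $\tau=4$ ms. Edge-based triggering needs an excess age of exactly $4$ ms. Node-based triggering needs at least $60$ ms. The path schedule of Section 5.1, with $b=2$ and $m=42$, achieves $88$ ms.

## 7 Conclusion

This paper bounded the MIETs available to any deterministic distributed observer at a given worst-case accuracy over the class $\Sigma_a$. Without delay, the graph affects the node-based MIET by at most a sharp factor of three, while the edge-based MIET grows in proportion to the strength. With delay, independent triggering of the two directions of an edge gives a largest advantage of order $\sqrt D$ even on trees, with a sharp leading constant on paths. The exact edge-based MIET at non-integer strength, the leading constant on branching trees, and graphs with both cycles and delay remain open.
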